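\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}

\title{A Simultaneous Sinai Theorem and the Limits of Encoding for Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Encoding methods for change point detection replace each observation by the label of the cell that contains it. We determine how much of the dynamics of a dependent series can escape all encodings with $V$ cells. Let $\mu$ be a distribution other than a point mass, and let $H_V(\mu)$ be the supremum of the entropies of its $V$-cell partitions. We prove that a stationary ergodic finite-alphabet source of entropy rate $h$ can be coded into a stationary series with marginal $\mu$, all of whose $V$-cell encodings are exactly i.i.d., if and only if $h\ge H_V(\mu)$. If $h$ is also below the entropy of $\mu$, the coding can be made invertible. For atomless $\mu$, this yields a change in dynamics that leaves the law of every $V$-cell encoding untouched, although raw data with known laws and a long enough first segment locate it exactly with high probability. Encoding consecutive pairs removes the obstruction. The recurrence times of one randomized Bernoulli encoding of pairs almost surely give consistent estimates of a known number of linearly spaced changes between arbitrary stationary ergodic regimes.

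\section{Introduction}

Reducing a time series to a few symbols is an old way to avoid modelling its distribution, from clipped series (Kedem, 1980) to ordinal patterns (Bandt and Pompe, 2002). Wang and Hsieh (2021) build a change point method on this idea. They mark the visits of a multivariate series to each of several cells, fit a Bernoulli likelihood to each marked sequence through its recurrence times, and aggregate the fits. Their theory assumes independent observations. In that setting every change moves the probability of some cell, so a suitable encoding sees it.

The genetic, climate and financial series to which such methods are applied may be dependent, and what changes may be their dynamics. Consistent estimation is possible for arbitrary stationary ergodic regimes (Ryabko and Ryabko, 2010; Khaleghi and Ryabko, 2016), by methods that use partitions with more and more cells. This raises a basic question about a bounded number of cells. Suppose that for every choice of $V$ cells the encoded sequence is exactly i.i.d., so that in particular every cell of positive mass has independent geometric recurrence times. What does this imply about the series?

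The answer is that it implies one entropy inequality and, for an ergodic series of finite entropy with an atomless marginal, nothing else about its dynamics up to invertible coding. Our main result, Theorem~\ref{main}, gives the exact condition for every marginal. For example, a sequence of fair coin tosses has an invertible stationary coding into uniform variables $X_t$ such that $\one\{X_t\in B\}$ is an i.i.d.\ sequence for \emph{every} Borel set $B$. The whole series contains one bit of randomness per step, which is what a single balanced encoding already requires.

The closest earlier results are in ergodic theory. Sinai (1964) showed that an ergodic source has an i.i.d.\ factor of any entropy up to its own. Krieger (1970) constructed finite generators, and Grillenberger and Krengel (1976) prescribed finite-dimensional distributions for them. Smorodinsky and Thouvenot (1979) showed that three Bernoulli factors can span a system of positive entropy, so i.i.d.\ factors can be strongly dependent on one another. Weaker imitations of independence cost no entropy at all: this is so for $k$-wise independence (Flaminio, 1993) and for limiting exponential return times (Grzegorek and Kupsa, 2011). Here one observable must produce i.i.d.\ sequences under all its $V$-cell partitions, of which there may be uncountably many, and must also generate the source. To our knowledge this has not been shown before.

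The proof uses the Baire category method for joinings of Burton and Rothstein (1977); see also Burton, Keane and Serafin (2000). Its main step is a dimension count. On a block of length $m$, the constraints imposed by all encodings together have essentially only $e^{mH_V(\mu)}$ independent members. A vertex of the resulting polytope is then an almost deterministic code. Vertices have been used in this way to build small sample spaces (Koller and Megiddo, 1994). Invertibility comes from random binning (Slepian and Wolf, 1973), with the bin index written in signs of permutations, which no $V$-cell encoding can read.

Section~2 describes what encodings determine in general. Section~3 proves the main theorem. Section~4 returns to change points. It gives an invisible change and then a consistent method based on one Bernoulli encoding of consecutive pairs. The negative results concern dependent data and do not contradict results that assume independence.

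\section{Encoded sequences of a dependent series}

\subsection{Background}

Observations take values in $\mathbb R^p$. Only the Borel structure matters, so we identify this space with $[0,1]$ when convenient. Fix $V\ge2$ and put $[V]=\{1,\dots,V\}$. A \emph{$V$-cell encoding} is a Borel map $\phi$ into $[V]$, applied to each observation. Empty cells are allowed. A \emph{channel} is a Markov kernel $\psi(v\mid x)$ into $[V]$. A series is \emph{$V$-white} with marginal $\mu$ if each $X_t$ has law $\mu$ and $\{\phi(X_t)\}_t$ is i.i.d.\ for every $V$-cell encoding $\phi$.

With Shannon entropy in natural logarithms and $X_0\sim\mu$, define
\[
H_V(\mu)=\sup_\phi H(\phi(X_0)),\qquad H(\mu)=\sup_V H_V(\mu).
\]
For atomless $\mu$ these are $\log V$ and $\infty$. The entropy $h(X)$ of a stationary series is the supremum of the entropy rates of its finite encodings. We call $X$ a \emph{coding} of $\xi=\{\xi_t\}_{t\in\mathbb Z}$ if $X_t=F(\{\xi_{t+s}\}_{s\in\mathbb Z})$ for a measurable $F$. The coding is \emph{invertible} if $\xi$ is almost surely a coding of $X$. Coding cannot increase entropy.

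We use the ergodic theorem and its maximal inequality, Rokhlin's lemma, and the Shannon--McMillan--Breiman (SMB) theorem; see Shields (1996). Three further results are needed.
\begin{itemize}
\item An ergodic source of entropy $h>0$ has an i.i.d.\ coding with marginal $\mu$ whenever $H(\mu)\le h<\infty$ (Sinai, 1964).
\item Two i.i.d.\ series of equal entropy can be realized as invertible codings of each other (Ornstein, 1970).
\item If an i.i.d.\ series and a series of zero entropy are jointly stationary, they are independent (Furstenberg, 1967).
\end{itemize}

\subsection{What Encodings Determine}

The first result says that $V$ cells in space carry the same information as $V-1$ groups in time. Call a data-driven encoding \emph{order-blind} if its cells are chosen measurably from the unordered sample and an independent random seed. Sample quantiles and $K$-means with a symmetric initialization are examples.

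\begin{theorem}\label{dual}
Let $(X_1,\dots,X_N)$ and $(X'_1,\dots,X'_N)$ each have almost surely distinct coordinates. The following are equivalent.
\begin{enumerate}
\item[(i)] Every $V$-cell encoding has the same law for $X$ and $X'$.
\item[(ii)] For all disjoint sets of times $S_1,\dots,S_{V-1}$, the unordered samples $\{X_t:t\in S_v\}$, $v<V$, have the same joint law as those of $X'$.
\end{enumerate}
In that case every order-blind encoding with $V-1$ cells also has the same law for $X$ and $X'$.
\end{theorem}

\begin{proof}
Assume (i), and let the channel $\psi$ be constant on the cells of a finite partition. Take successive finite refinements of that partition which separate points. Give each cell an independent label drawn from $\psi$. The labels of $N$ fixed distinct points are eventually independent. Averaging (i) over the labels and passing to the limit gives
\begin{equation}\label{chan}
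\E\prod_{t=1}^N\psi(e_t\mid X_t)=\E\prod_{t=1}^N\psi(e_t\mid X'_t),\qquad e\in[V]^N.
\end{equation}
For $v<V$ take $\psi(v\mid\cdot)=f_v$, a simple function with values in $[0,1/V]$. Set $e_t=v$ on $S_v$ and sum over the remaining $e_t$. Then $\E\prod_{v<V}\prod_{t\in S_v}f_v(X_t)$ is the same for both series. As a polynomial in the values of the $f_v$, this is the joint generating function of the cell counts of the groups. These counts, over all finite partitions, determine the law in (ii).

Conversely, expand $\prod_t\one\{\phi(X_t)=e_t\}$ using $\one\{\phi=V\}=1-\sum_{v<V}\one\{\phi=v\}$. Each term is a function of $V-1$ unordered samples, so (ii) implies (i). Finally, the event that an order-blind encoding produces $e\in[V-1]^N$ depends only on the seed and the unordered samples on the sets $\{t:e_t=v\}$.
\end{proof}

For series of zero entropy, such as quasi-periodic ones, two cells already determine everything. The argument is Furstenberg's (1967) method for filtering out noise.

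\begin{theorem}\label{zero}
Let $X$ and $X'$ be stationary series, each almost surely without ties, and suppose $h(X)=0$. If every Bernoulli encoding has the same law for both, then $X$ and $X'$ have the same law.
\end{theorem}

\begin{proof}
A finite encoding is determined by finitely many Bernoulli encodings, so $h(X')=0$. Work on $[0,1]$, and let $U,U'$ be i.i.d.\ uniform series independent of $X,X'$ respectively. By \eqref{chan} and uniform approximation, $E_t=\one\{U_t\le X_t\}$ and $E'_t=\one\{U'_t\le X'_t\}$ define series with the same law. Couple $(X,U)$ and $(X',U')$ conditionally independently given $E=E'$. This coupling is stationary, and $(X,X')$ has zero entropy. Hence $U$ is independent of $(X,X')$, and so is $U'$. Therefore
\[
X_0=\E[E_0\mid X,X']=\E[E'_0\mid X,X']=X'_0 .\qedhere
\]
\end{proof}

\section{Series whose encodings are all independent}

\subsection{The Entropy Threshold}

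With positive entropy, the information lost by encoding can be as large as entropy allows.

\begin{theorem}\label{main}
Let $\xi$ be a stationary ergodic series on a finite alphabet, with entropy rate $h$. Let $V\ge2$, and let $\mu$ be a distribution on $\mathbb R^p$ that is not a point mass.
\begin{enumerate}
\item[(a)] The source $\xi$ has a $V$-white coding with marginal $\mu$ if and only if $h\ge H_V(\mu)$.
\item[(b)] It has an invertible such coding if and only if either
\begin{equation}\label{range}
H_V(\mu)\le h<H(\mu),
\end{equation}
or $h=H(\mu)$ and $\xi$ is an invertible coding of an i.i.d.\ series.
\end{enumerate}
In particular, for atomless $\mu$ an invertible $V$-white coding exists exactly when $h\ge\log V$.
\end{theorem}

By Krieger's theorem, finite-alphabet sources represent all ergodic invertible systems of finite entropy on standard probability spaces. No mixing is assumed, so the source may have a periodic component. For four equally likely letters and $V=2$, every entropy rate in $[\log2,\log4]$ occurs.

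The work lies in the sufficiency of \eqref{range}, which we assume in Sections 3.2--3.4. Note that then $h>0$. We regard both the alphabet of $\xi$ and the observation space as subsets of $[0,1]$. For a finite partition $\cQ$, write $\cQ x$ for the cell containing $x$, and apply this coordinatewise to sequences. Fix a finite partition $\cP$ whose entropy $H_0$ under $\mu$ exceeds $h$. Since $H_0>H_V(\mu)$, at least $V+1$ of its cells have positive mass.

\subsection{Block Joinings}

We first allow codes that use extra randomness. Let $D$ be a finite set of atoms of $\mu$. A \emph{$D$-channel} is a channel that is deterministic at each point of $D$. A law $\nu$ on $[0,1]^m$ is \emph{$D$-white} if
\[
\int\prod_{t=1}^m\psi(e_t\mid x_t)\,d\nu(x)=\prod_{t=1}^m\int\psi(e_t\mid x)\,d\mu(x)
\]
for every $D$-channel $\psi$ and every $e\in[V]^m$. This property persists when $D$ is enlarged. Every encoding is a $D$-channel, so a $D$-white law is $V$-white with marginal $\mu$.

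Write $a=\xi_{\le0}$ for the past and $p(w\mid a)=P(\xi_1^n=w\mid a)$. A \emph{marker set for length $n$} is a measurable set $M$ of pasts such that the \emph{markers}, the times $t$ with $\xi_{\le t}\in M$, are almost surely at least $n$ apart.

\begin{lemma}\label{marker}
For every $n$ and every nonnegative integrable function $c$ of the past, there is a marker set $M$ for length $n$ with
\[
1-1/n\le nP(M)\le1,\qquad n\,\E[c;M]\le \E c.
\]
\end{lemma}

\begin{proof}
The source is aperiodic because it is ergodic and $h>0$. Rokhlin's lemma gives an event $B$ whose occurrences are at least $n$ apart, with $nP(B)>1-1/n$. Approximate $B$ by an event depending on finitely many coordinates. Delete each occurrence that follows another by fewer than $n$ steps. For a close enough approximation the lower bound survives. After a fixed delay the event depends only on the past, so it is a marker set. Further delays by $0,\dots,n-1$ give $n$ disjoint marker sets of the same probability. One of them carries at most $1/n$ of $\E c$.
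\end{proof}

A \emph{block joining} is specified by a length $n$, a marker set $M$ for that length, a set $D$, and a kernel $K(\cdot\mid a,w)$ into $[0,1]^n$ such that
\[
\sum_w p(w\mid a)K(\cdot\mid a,w)\quad\text{is $D$-white for almost every }a\in M .
\]
Given $\xi$, fill the block $(t,t+n]$ after each marker $t$ from $K(\cdot\mid\xi_{\le t},\xi_{t+1}^{t+n})$. Fill each remaining position from $\mu$. All these draws are independent given $\xi$. The law $\lambda$ of $(\xi,X)$ is stationary. It is also ergodic, since $(\xi,X)$ is a coding of $\xi$ together with an independent i.i.d.\ series.

Let $\cB$ be the set of block joinings with $h(\cP X)>h$. It contains the joining in which $X$ is i.i.d.\ and independent of $\xi$.

Consider a block joining of block length $n_0$, and let $m>2n_0$. Define $\tilde X=(\tilde X_1,\dots,\tilde X_m)$ from $X_1^m$ by replacing the entries of blocks not contained in $[1,m]$ with fresh draws from $\mu$. Thus $\tilde X=X$ on
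\[
J=\{n_0+1,\dots,m-n_0\}.
\]
Given $a$, call a $\cP$-word of length $m$ \emph{heavy} if its conditional probability as a value of $\cP\tilde X$ exceeds $e^{-mh}$.

\begin{lemma}\label{block}
A block joining has the following properties.
\begin{enumerate}
\item[(a)] The law of $\tilde X$ given $\xi$ depends only on $\xi_{\le m}$. Its law given $\xi_{\le0}$ is $D$-white. Consequently $X$ is $V$-white.
\item[(b)] Let $g(a)$ be the entropy of the $\cP$-word of a block, given that the past at its marker is $a$. With $H_b$ the binary entropy function,
\[
h(\cP X)\ge\E[g;M]-H_b(P(M)).
\]
\item[(c)] If the joining is in $\cB$, then $P(\cP\tilde X\text{ is heavy})\to0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first statement follows from the construction. Cut $[1,m]$ into complete blocks and single positions, with endpoints $0=s_0<s_1<\cdots$, and keep $s_i=m$ once $m$ is reached. Let $\mathcal G_i$ be generated by $s_i$, $\xi_{\le s_i}$ and $\tilde X_1^{s_i}$.

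The event $\{s_i=s\}$ and the length of the next piece are determined by $\xi_{\le s}$. On this event the law of $\tilde X_1^s$ given $\xi$ depends only on $\xi_{\le s}$. So, given $\mathcal G_i$, the future of $\xi$ still has law $p(\cdot\mid\xi_{\le s})$, and the next piece of $\tilde X$ is $D$-white. For a $D$-channel $\psi$, it follows that
\[
\prod_{t\le s_i}\psi(e_t\mid\tilde X_t)\prod_{s_i<t\le m}\int\psi(e_t\mid x)\,d\mu(x)
\]
is a martingale in $i$. Comparing $i=0$ with $i=m$ proves the second statement. The third follows because $\tilde X=X$ on $J$ and $m$ is arbitrary.

(b) The list of the $\cP$-words of the pieces is determined by $\cP\tilde X$ and the marker indicators at $0,\dots,m-1$. Its entropy is thus at most
\[
H(\cP X_1^m)+2n_0\log|\cP|+mH_b(P(M)).
\]
Apply the chain rule to the list, conditioning each piece on all of $\mathcal G_i$. This bounds the same entropy below by $(m-n_0+1)\E[g;M]$. Divide by $m$ and let $m\to\infty$.

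(c) Put $u=\cP X_J$ and $Z=(\xi,\cP X)$. Then
\[
I(u;\xi_{\le0})\le I(Z_1^m;Z_{\le0})=H(Z_1^m)-m\,h(Z)=o(m).
\]
The variable $\log\{P(u\mid a)/P(u)\}$ has mean $I(u;\xi_{\le0})$, and its negative part has mean at most $1$. It is therefore $o(m)$ in probability. By SMB, $-m^{-1}\log P(u\mid a)\to h(\cP X)>h$ in probability. The conditional probability of $\cP\tilde X$ is at most that of its subword $u$.
\end{proof}

We shall improve a block joining by replacing it with one whose blocks are much longer. A \emph{pattern} is a word of length $r$ of the series $(\xi_t,\cQ X_t)$. Let $d_{\cQ,r}(\lambda,\lambda')$ be the largest difference between the probabilities that two stationary laws give to a pattern.

\begin{lemma}\label{close}
Fix a block joining $\lambda$, a finite partition $\cQ$, $r\ge1$ and $\delta\in(0,1)$. Put $m=\lfloor(1-\delta)n\rfloor$. Let $\lambda'$ be a block joining of length $n$ whose marker set satisfies $nP(M)\ge1-1/n$. Suppose that, given each $a\in M$, every pattern has the same expected count in the first $m$ positions of the new block as in $(\xi_1^m,\cQ\tilde X)$ under $\lambda$. Then $d_{\cQ,r}(\lambda,\lambda')\le\delta+o(1)$ as $n\to\infty$.
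\end{lemma}

\begin{proof}
Under either law, stationarity writes the probability of a pattern as
\[
\E[\text{its count in }[1,m];M]
\]
plus a remainder between $0$ and $1-(m-r+1)P(M)=\delta+o(1)$. The counts for $X$ and $\tilde X$ differ by at most $2n_0$, and $P(M)\le1/n$.
\end{proof}

One more observation will be used twice. If a distribution dominates a measure of mass $1-\epsilon$ whose atoms are at most $e^{-mh}$, then by concavity its entropy is at least
\begin{equation}\label{ent}
(1-\epsilon)\{mh+\log(1-\epsilon)\}\ge(1-\epsilon)mh-1 .
\end{equation}

\subsection{Removing the Extra Randomness}

The next lemma shows that all encodings together impose no more constraints, on the exponential scale, than the most informative single one.

\begin{lemma}\label{dim}
For every $\kappa>0$ there are $\eta>0$ and a finite set of atoms $D_0$ with the following property. Let $D\supset D_0$ be a finite set of atoms, and let $\cR$ be a finite partition having each point of $D$ as a cell. Let $T_m$ consist of the $\cR$-words of length $m$ whose cell frequencies are within $\eta$ of $\mu$ in $\ell^1$. Consider the functions
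\begin{equation}\label{tests}
u\longmapsto\prod_{t=1}^m\psi(e_t\mid u_t),
\end{equation}
where $e\in[V]^m$ and $\psi$ is a $D$-channel constant on the cells of $\cR$. For large $m$, their restrictions to $T_m$ span a space of dimension at most $e^{m(H_V(\mu)+\kappa)}$.
\end{lemma}

\begin{proof}
Choose $\eta$ so that entropy on the simplex over $[V]$ varies by at most $\kappa/2$ over $\ell^1$-distance $3\eta$. Let $D_0$ contain all atoms except a set of total mass at most $\eta$.

Suppose \eqref{tests} is nonzero at some $u\in T_m$, and let $\hat\mu$ be the cell frequencies of $u$. Write $\psi(x)$ for the label of $x\in D$. The frequency vector of $e$ is then
\[
\sum_{x\in D}\hat\mu(x)\,\delta_{\psi(x)}+(1-\hat\mu(D))\,\sigma
\]
for some probability vector $\sigma$. Let the encoding $\phi$ agree with $\psi$ on $D$, split the atomless part of $\mu$ in the proportions $\sigma$, and treat the other atoms arbitrarily. The law of $\phi$ under $\mu$ is within $3\eta$ of the displayed vector. That vector therefore has entropy at most $H_V(\mu)+\kappa/2$. Counting words by their frequencies, at most $(m+1)^Ve^{m(H_V(\mu)+\kappa/2)}$ words $e$ can occur.

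For fixed $e$ and any $\psi$, the function \eqref{tests} depends on $u$ only through the contingency table of $(u,e)$. There are at most $(m+1)^{V|\cR|}$ such tables. Multiplying the two counts proves the lemma.
\end{proof}

\begin{lemma}\label{forward}
Let $\lambda\in\cB$, let the finite partition $\cQ$ refine $\cP$, and let $r\ge1$ and $\delta\in(0,1)$. There is $\lambda'\in\cB$ with $d_{\cQ,r}(\lambda,\lambda')\le2\delta$ under which $\cQ X_0$ can be predicted from $\xi$ with error probability at most $2\delta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{dim} with $\kappa=\delta h$. Take $D$ to contain both $D_0$ and the set belonging to $\lambda$, and take $\cR$ to refine $\cQ$. Only cells of positive mass are used in words. Let $n$ be large and put $m=\lfloor(1-\delta)n\rfloor$.

Fix a past $a$. Let $\pi_a(w,u)$ be the conditional law of $(\xi_1^n,\cR\tilde X)$ under $\lambda$. Call $u$ \emph{regular} if $u\in T_m$ and its $\cP$-word is not heavy. Let $\epsilon(a)$ be the probability of the irregular words. By Lemma~\ref{block}(a) each cell count of $\tilde X$ is binomial. Together with Lemma~\ref{block}(c), this gives $\E\epsilon\to0$.

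Consider the polytope of nonnegative arrays $\pi(w,u)$ such that:
\begin{enumerate}
\item $\pi(w,u)=\pi_a(w,u)$ whenever $u$ is irregular;
\item $\sum_u\pi(w,u)=p(w\mid a)$ for every $w$;
\item every function \eqref{tests} has the same mean under $\pi$ as under $\pi_a$;
\item the count of every pattern in the first $m$ positions has the same mean under $\pi$ as under $\pi_a$;
\item the regular entries belonging to any one $\cP$-word have total mass at most $e^{-mh}$.
\end{enumerate}
It contains $\pi_a$. Let $\pi$ be its lexicographically smallest point. This is a vertex, and it depends measurably on $a$.

We count the positive regular entries of $\pi$. Discard the rows $w$ with no regular mass. At a vertex, the number of positive variables is at most the rank of the active constraints other than nonnegativity. Condition 2 contributes one constraint for each remaining row, and each such row has a positive regular entry. At most $e^{mh}$ of the constraints in condition 5 can be active. Call a row \emph{split} if it has two or more positive regular entries. Since $H_V(\mu)\le h$, the number of split rows is at most
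\[
e^{m(1+\delta)h}+O(1)+e^{mh}\le3e^{(1-\delta^2)nh}.
\]
Their total probability $\sigma(a)$ therefore satisfies
\[
\sigma(a)\le P\bigl(p(\xi_1^n\mid a)>e^{-(1-\delta^2/2)nh}\bigm|a\bigr)+3e^{-\delta^2nh/2}.
\]
The ergodic theorem, applied to $-\log P(\xi_t\mid\xi_{<t})$, gives $-n^{-1}\log p(\xi_1^n\mid a)\to h$. Hence $\E\sigma\to0$.

Define a new kernel as follows. Given $(a,w)$, draw $u$ from $\pi(w,\cdot)/p(w\mid a)$. Then draw independently $X_t\sim\mu(\cdot\mid u_t)$ for $t\le m$ and $X_t\sim\mu$ for $m<t\le n$. The average of a $D$-channel over the cells of $\cR$ is again a $D$-channel with the same $\mu$-integrals. So condition 3 and Lemma~\ref{block}(a) show that the new block is $D$-white given $a$. Choose $M$ by Lemma~\ref{marker} with $c=\epsilon+\sigma$, and let $\lambda'$ be the resulting block joining.

By condition 5 and \eqref{ent},
\[
g(a)\ge(1-\epsilon(a))mh-1+(n-m)H_0 .
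\]
Lemma~\ref{block}(b) gives $h(\cP X)\ge(1-\delta)h+\delta H_0-o(1)>h$ under $\lambda'$. Thus $\lambda'\in\cB$ for large $n$. Condition 4 and Lemma~\ref{close} give the distance bound.

Finally, $\xi$ determines the markers and the pair $(a,w)$ of each block. If the row $w$ has exactly one positive regular entry, predict the corresponding $u$. The error probability at time $0$ is at most
\[
1-mP(M)+m\,\E[\epsilon+\sigma;M]=\delta+o(1).\qedhere
\]
\end{proof}

\subsection{Recovering the Source}

To recover $\xi$ from $X$, we write information where encodings cannot read it. Number $V+1$ cells of $\cP$ that have positive mass. For $x\in[0,1]^{V+1}$, let $\chi(x)$ be the sign of the permutation if the coordinates occupy these cells once each, and let $\chi(x)=0$ otherwise. Put
\[
\nu_\pm=(1\pm\chi)\,\mu^{\otimes(V+1)},\qquad \beta=\mu^{\otimes(V+1)}(\chi\ne0)>0 .
\]
Both laws are $D$-white for every $D$. Indeed, two letters of any $e\in[V]^{V+1}$ coincide, and exchanging those coordinates preserves $\prod_t\psi(e_t\mid x_t)$ while reversing $\chi$. On the other hand, under $\nu_s$ the value of $\chi$ is $s$ with probability $\beta$ and $0$ otherwise.

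Fix $\alpha\in(0,1)$ with $(1-\alpha)H_0>h$, and set $c_0=\alpha\beta\log2/(2V+2)$.

\begin{lemma}\label{backward}
Let $\lambda,\cQ,r,\delta$ be as in Lemma~\ref{forward}, and suppose that under $\lambda$
\[
h(\xi,\cQ X)-h(\cQ X)<c_0\delta .
\]
There is $\lambda'\in\cB$ with $d_{\cQ,r}(\lambda,\lambda')\le2\delta$ under which $\xi_0$ can be predicted from $X$ with error probability at most $2\delta$.
\end{lemma}

\begin{proof}
Choose $\theta$ strictly between the two sides of the hypothesis. For large $n$, put $m=\lfloor(1-\delta)n\rfloor$ and $b=\lfloor\alpha\delta n/(V+1)\rfloor$. For a $\cQ$-word $u$ indexed by $J$, define
\[
\mathcal L(u)=\{w:\lambda(\xi_J=w\mid\cQ X_J=u)\ge e^{-\theta n}\},
\]
taken to be empty if $u$ has probability zero. This list has at most $e^{\theta n}$ members. By SMB for $(\xi,\cQ X)$ and for $\cQ X$, we have $\xi_J\in\mathcal L(\cQ X_J)$ with probability tending to one.

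Let $c(a)$ be the conditional probability that this fails, plus the conditional probability that $\cP\tilde X$ is heavy. Then $\E c\to0$. Choose $M$ by Lemma~\ref{marker} for this $c$.

Let $s$ be any map from pairs $(w,u)$ to $\{-1,1\}^b$. Fill a new block in three parts.
\begin{enumerate}
\item Draw the first $m$ entries as $\tilde X$, from its conditional law given $\xi$. Call $(\xi_J,\cQ\tilde X_J)$ the \emph{key} of the block.
\item Fill $b$ consecutive groups of $V+1$ positions independently, the $i$th from $\nu_{s_i(\mathrm{key})}$.
\item Fill the rest, at least $(1-\alpha)\delta n$ positions, with independent draws from $\mu$.
\end{enumerate}
Given $\xi$ and the first part, the rest is $D$-white. By Lemma~\ref{block}(a), we have therefore defined a block joining $\lambda_s$. Lemma~\ref{close} gives $d_{\cQ,r}(\lambda,\lambda_s)\le\delta+o(1)$. By \eqref{ent},
\[
g(a)\ge(1-c(a))mh-1+(1-\alpha)\delta nH_0 .
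\]
Lemma~\ref{block}(b) then gives $h(\cP X)\ge(1-\delta)h+(1-\alpha)\delta H_0-o(1)>h$. These estimates are uniform in $s$.

It remains to find $s$ and a decoder, which must work without knowing the markers. A \emph{candidate} is a pair $(t,w)$ with $0\in t+J$ and $w\in\mathcal L(\cQ X_{t+J})$. Its key is $(w,\cQ X_{t+J})$. Evaluate $\chi$ on the $b$ groups that a block with marker $t$ would have. Accept the candidate if at least $\beta b/2$ values are nonzero and all nonzero values agree with $s(\mathrm{key})$. Predict $\xi_0$ from any accepted candidate.

With probability $|J|P(M)=1-\delta-o(1)$, there is a marker $t$ with $0\in t+J$. By the choice of $M$ and the law of large numbers for the $b$ groups, the probability that such a marker exists but $(t,\xi_{t+J})$ is not an accepted candidate is $o(1)$.

Now choose $s$ uniformly at random, and consider false candidates. There are two cases.

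First, the key of a false candidate may equal the key of an actual block meeting $(-n,n]$. Then the same $\cQ$-word of length $|J|$ occurs at two different places in $(-2n,2n]$. For every $s$, the series $X$ is $V$-white. The indicator sequence of a cell of $\cP$ with mass in $(0,1)$ is thus i.i.d., and such a repetition has probability at most $16n^2\rho^{|J|}$ for a fixed $\rho<1$.

Second, the key may differ from the keys of all blocks meeting $(-n,n]$. To generate $X$ on $(-n,n]$, we need to reveal $s$ only at the keys of those blocks. Its other values remain independent and uniform. Each such candidate is then accepted with probability at most $2^{-\beta b/2}$. There are at most $ne^{\theta n}$ candidates, and $ne^{\theta n}2^{-\beta b/2}\to0$ because $\theta<c_0\delta$.

The error probability averaged over $s$ is at most $\delta+o(1)$. For large $n$, some $\lambda_s$ has all the required properties.
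\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $X$ is a $V$-white coding of $\xi$, then each $\{\phi(X_t)\}$ is an i.i.d.\ coding of $\xi$. Hence $H(\phi(X_0))\le h$, and so $H_V(\mu)\le h$. If the coding is invertible, then $h=h(X)\le H(\mu)$, and equality forces $X$ to be i.i.d. This proves necessity in both parts. When $h\ge H(\mu)$, sufficiency in (a) is Sinai's theorem, and sufficiency in the second case of (b) is Ornstein's theorem.

Assume \eqref{range}. Let $\mathcal J$ be the weak closure of $\cB$. It is a nonempty compact metrizable set of stationary laws. Under each of them $\xi$ has its given law and $X_0\sim\mu$. Moreover $X$ is $V$-white. To see this, approximate indicators of cells in $L^1(\mu)$ by continuous functions with values in $[0,1]$. This shows that the probability of an encoded word is weakly continuous among laws with marginal $\mu$.

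For $\lambda\in\mathcal J$ define
\[
\Phi_1(\lambda)=\inf_F\E_\lambda|X_0-F(\xi)|,\qquad
\Phi_2(\lambda)=\inf_F\E_\lambda|\xi_0-F(X)|.
\]
The infima over measurable and over continuous $F$ with values in $[0,1]$ agree. Both functions are therefore upper semicontinuous, and the sets $\{\Phi_i<1/j\}$ are open. We show that they are dense.

A nonempty open subset of $\mathcal J$ contains some $\lambda\in\cB$. By uniform continuity of test functions, it also contains every member of $\mathcal J$ within some positive $d_{\cQ,r}$-distance of $\lambda$, for a large $r$ and a refinement $\cQ$ of $\cP$ into sets of small diameter. Lemma~\ref{forward} with small $\delta$ gives a point of the open set at which $\Phi_1$ is at most $2\delta$ plus that diameter. This proves density for $\Phi_1$.

For $\Phi_2$, fix a small $\delta$, and first apply Lemma~\ref{forward} with a much smaller $\delta'$. The resulting joining is in $\cB$, so $h(\cQ X)>h$. Hence
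\[
h(\xi,\cQ X)-h(\cQ X)\le h(\xi,\cQ X)-h\le H(\cQ X_0\mid\xi)\le H_b(2\delta')+2\delta'\log|\cQ|
\]
by Fano's inequality. For small $\delta'$ this is below $c_0\delta$. Lemma~\ref{backward} then gives a member of $\cB$ within distance $2\delta'+2\delta$ of $\lambda$ with $\Phi_2\le2\delta$. This proves density for $\Phi_2$.

By Baire's theorem, some $\lambda\in\mathcal J$ has $\Phi_1=\Phi_2=0$. Under this law $X_0$ is a function of $\xi$ and $\xi_0$ is a function of $X$. By stationarity, $X$ is an invertible coding of $\xi$.
\end{proof}

\section{Change Point Analysis}

\subsection{A Change That No Encoding Sees}

A series of finite entropy with an atomless marginal is highly predictable at fine resolution. Theorem~\ref{main} therefore produces changes that are obvious in the raw data and absent from the encoded data.

\begin{theorem}\label{blind}
Let $\mu$ be atomless and $V\ge2$. Let $W$ be a stationary $V$-white series with marginal $\mu$ and finite entropy; such a series exists with $h(W)=\log V$. Set $X_t=W_t$ for $t\le\tau$, and let $X_{\tau+1},\dots,X_N$ be i.i.d.\ from $\mu$, independently of $W$.
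\begin{enumerate}
\item[(a)] For every $\tau$, each of the following has exactly the law it has for an i.i.d.\ sample from $\mu$: any $V$-cell encoding, any order-blind encoding with $V-1$ cells, and any function of the unordered samples on $V-1$ fixed disjoint sets of times.
\item[(b)] For every $\epsilon>0$ there are an integer $r$ and an estimator $\hat\tau$, depending on the law of $W$, such that $P(\hat\tau=\tau)\ge1-\epsilon$ whenever $r\le\tau\le N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For existence, apply Theorem~\ref{main} to independent throws of a fair $V$-sided die.

(a) The series $X$ is $V$-white. For $s\ne t$ and any finite partition, $P(X_s=X_t)\le\sum_B\mu(B)^2$, so there are no ties. Apply Theorem~\ref{dual}.

(b) Put $\delta=\epsilon/4$ and $L=e^{(h(W)+1)/\delta}$. Let $\cQ$ have at least $L/\delta$ cells, all of equal mass. Choose $r$ with $H(\cQ W_0\mid\cQ W_{-r}^{-1})\le h(W)+1$. Given a $\cQ$-word of length $r$, call a cell \emph{predicted} if its conditional probability of coming next in $W$ is at least $1/L$. After a word of probability zero, no cell is predicted. The predicted cells have total mass at most $\delta$. By Markov's inequality, $W_0$ lies in one of them with probability at least $1-\delta$.

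For $t>r$, let $I_t$ indicate that $X_t$ lies in a predicted cell. Let $\hat\tau$ maximize $\sum_{r<t\le s}(2I_t-1)$ over $r\le s\le N$. If $\hat\tau<\tau$, at least half of the $I_t$ on some interval $(s,\tau]$ vanish. The maximal ergodic inequality bounds the probability of this by $2\delta$. After $\tau$, each $I_t$ has conditional mean at most $\delta$, so the sequence is dominated by i.i.d.\ Bernoulli$(\delta)$ variables. The same inequality gives $P(\hat\tau>\tau)\le2\delta$.
\end{proof}

Wang and Hsieh use overlapping nearest-neighbour sets around $K$-means centroids. With a symmetric initialization, $\ell$ such sets form an order-blind encoding with at most $2^\ell$ cells. Taking $V=2^\ell+1$, the entire output of their procedure has its no-change distribution, whatever search and weighting rules are used.

Part (a) also covers the energy, kernel and graph statistics of Matteson and James (2014), Arlot, Celisse and Harchaoui (2019) and Chen and Zhang (2015), evaluated at any fixed segmentation with at most $V-1$ segments. It makes no claim about their joint law over many segmentations.

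\subsection{Encoding Consecutive Pairs}

No fixed number of cells removes this obstruction. Letting a cell involve two consecutive observations does remove it, however long the memory of the series. The reason is that a path through distinct points can be rebuilt from its unordered set of steps.

Attach independent uniform labels $U_t$ to the observations and write $Y_t=(X_t,U_t)$. Let $C_1,C_2,\dots$ enumerate a countable algebra that generates the Borel sets of $(\mathbb R^p\times[0,1])^2$.

\medskip
\noindent\rule{\textwidth}{0.8pt}\\
\textbf{Algorithm 1}\\[-6pt]
\rule{\textwidth}{0.4pt}\\
Input: $X_1,\dots,X_N$ and the number $k$ of changes.
\begin{enumerate}
\item Draw independent uniform $\zeta_j\in[0,1]$ and put $f=\sum_j2^{-j}\zeta_j\one_{C_j}$.
\item With fresh independent uniforms $U'_t$, set $E_t=\one\{U'_t>f(Y_t,Y_{t+1})\}$ for $t<N$, and $E_N=1$.
\item Let $R_t=\min\{j\ge0:E_{t+j}=1\}$ and $Z_t=(2^{-n}\one\{R_t\ge n\})_{n\ge1}\in\ell^2$.
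\end{enumerate}
Output: the cuts $\hat\tau_1<\dots<\hat\tau_k$ that minimize the total within-segment sum of squares of the $Z_t$.\\[-4pt]
\rule{\textwidth}{0.8pt}

\begin{theorem}\label{pairs}
Let $X^{(0)},\dots,X^{(k)}$ be fixed stationary ergodic series, with any dependence among them, such that consecutive ones have different laws. Set $\tau_0=0$ and $\tau_{k+1}=N$. Suppose $X_t=X_t^{(i)}$ for $\tau_i<t\le\tau_{i+1}$, where $\tau_i/N\to\gamma_i$ and $0<\gamma_1<\dots<\gamma_k<1$. Then for almost every draw of $\{\zeta_j\}$, Algorithm 1 satisfies $\hat\tau_i/N\to\gamma_i$ almost surely for $i=1,\dots,k$.
\end{theorem}

\begin{proof}
In regime $i$, the probability of $n$ consecutive zeros is
\[
\rho_n^{(i)}(f)=\E\prod_{t=1}^nf(Y^{(i)}_t,Y^{(i)}_{t+1}).
\]
Choose $n\ge1$ so that regimes $i-1$ and $i$ have different laws on $n+1$ consecutive observations. The $Y_t$ are distinct, so the unordered set $\{(Y_t,Y_{t+1}):1\le t\le n\}$ determines $(Y_1,\dots,Y_{n+1})$. This set therefore has different laws in the two regimes. So do its cell counts for some finite partition drawn from the algebra. Comparing their generating functions shows that, for some $\ell$,
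\[
\Delta(c)=\rho^{(i)}_n\Bigl(\sum_{j\le\ell}c_j\one_{C_j}\Bigr)-\rho^{(i-1)}_n\Bigl(\sum_{j\le\ell}c_j\one_{C_j}\Bigr)
\]
is a nonzero homogeneous polynomial of degree $n$.

Given $\zeta_j$ for $j>\ell$, the difference $\rho^{(i)}_n(f)-\rho^{(i-1)}_n(f)$ is a polynomial in $\zeta_1,\dots,\zeta_\ell$. Its part of degree $n$ is $\Delta((2^{-j}\zeta_j)_{j\le\ell})$, so it is almost surely nonzero. Fix $f$ for which this holds for every $i$. The vectors $z_i=(2^{-n}\rho_n^{(i)}(f))_{n\ge1}$ then satisfy $z_i\ne z_{i-1}$. Put $\gamma_0=0$ and $\gamma_{k+1}=1$, and let $z(u)=z_i$ on $(\gamma_i,\gamma_{i+1}]$.

Each regime remains ergodic when the independent uniforms are attached. Within a segment, coordinate $n$ of $Z_t$ differs from its stationary version for at most $n$ values of $t$. Apply the ergodic theorem to each coordinate, and use the weights $2^{-n}$ to control the tail. Almost surely,
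\[
e_N=\sup_{0\le u\le1}\|S_N(u)-S(u)\|\to0,\qquad
S_N(u)=\frac1N\sum_{t\le uN}Z_t,\quad S(u)=\int_0^uz .
\]
The algorithm maximizes
\[
\sum_{i=0}^k\frac{\|S_N(u_{i+1})-S_N(u_i)\|^2}{u_{i+1}-u_i}
\]
over grid points $0=u_0<u_1<\dots<u_{k+1}=1$. Since $\|Z_t\|\le1$, replacing $S_N$ by $S$ changes each term by at most $4e_N$. The criterion for $S$ extends continuously to $0\le u_1\le\dots\le u_k\le1$. By Jensen's inequality it is at most $\int_0^1\|z\|^2$, with equality only if $z$ is constant on every piece. As $z$ has exactly $k$ jumps, the unique maximizer is $(\gamma_1,\dots,\gamma_k)$. Uniform convergence and compactness give the result.
\end{proof}

Consistency for ergodic regimes is known from the work of Ryabko and coauthors cited in the introduction. The point of Theorem~\ref{pairs} is that a single Bernoulli sequence and its recurrence times are enough.

\section*{Conclusion}

We have characterized the ergodic finite-alphabet sources that can be coded, invertibly or not, into a series with a given marginal whose $V$-cell encodings are all i.i.d. For an atomless marginal, the only condition is an entropy rate of at least $\log V$. It follows that encoding single observations with a bounded number of cells can miss a drastic change in dynamics, while one randomized encoding of consecutive pairs almost surely sees any fixed change between stationary ergodic regimes. The codings of Theorem~\ref{main} come from a category argument and are not explicit, and Theorem~\ref{pairs} gives no rate. We leave open the corresponding entropy threshold when the encodings must imitate those of a given dependent series.

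\begin{thebibliography}{99}
\bibitem{} Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. \emph{J. Mach. Learn. Res.} 20.
\bibitem{} Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88.
\bibitem{} Burton, R., Keane, M. and Serafin, J. (2000). Residuality of dynamical morphisms. \emph{Colloq. Math.} 84/85.
\bibitem{} Burton, R. and Rothstein, A. (1977). Isomorphism theorems in ergodic theory. Technical report, Oregon State University.
\bibitem{} Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Ann. Statist.} 43.
\bibitem{} Flaminio, L. (1993). Mixing $k$-fold independent processes of zero entropy. \emph{Proc. Amer. Math. Soc.} 118.
\bibitem{} Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Math. Systems Theory} 1.
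\bibitem{} Grillenberger, C. and Krengel, U. (1976). On marginal distributions and isomorphisms of stationary processes. \emph{Math. Z.} 149.
\bibitem{} Grzegorek, P. and Kupsa, M. (2011). Exponential return times in a zero-entropy process. arXiv:1101.1828.
\bibitem{} Kedem, B. (1980). \emph{Binary Time Series}. Marcel Dekker.
\bibitem{} Khaleghi, A. and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. \emph{Theoret. Comput. Sci.} 620.
\bibitem{} Koller, D. and Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. \emph{SIAM J. Discrete Math.} 7.
\bibitem{} Krieger, W. (1970). On entropy and generators of measure-preserving transformations. \emph{Trans. Amer. Math. Soc.} 149.
\bibitem{} Matteson, D. and James, N. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.} 109.
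\bibitem{} Ornstein, D. (1970). Bernoulli shifts with the same entropy are isomorphic; Two Bernoulli shifts with infinite entropy are isomorphic. \emph{Adv. Math.} 4 and 5.
\bibitem{} Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. \emph{IEEE Trans. Inform. Theory} 56.
\bibitem{} Shields, P. (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society.
\bibitem{} Sinai, Ya. (1964). On a weak isomorphism of transformations with invariant measure. \emph{Mat. Sb.} 63.
\bibitem{} Slepian, D. and Wolf, J. (1973). Noiseless coding of correlated information sources. \emph{IEEE Trans. Inform. Theory} 19.
\bibitem{} Smorodinsky, M. and Thouvenot, J.-P. (1979). Bernoulli factors that span a transformation. \emph{Israel J. Math.} 32.
\bibitem{} Wang, X. and Hsieh, F. (2021). An encoding approach for stable change point detection. arXiv:2105.05341.
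\end{thebibliography}

\end{document}
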